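\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Remark}{Remark}

\newcommand{\A}{\bm A}
\newcommand{\B}{\bm B}
\newcommand{\C}{\bm C}
\newcommand{\U}{\bm U}
\newcommand{\V}{\bm V}
\newcommand{\W}{\bm W}
\newcommand{\M}{\bm M}
\newcommand{\bS}{\bm S}
\newcommand{\tX}{\underline{\bm X}}
\newcommand{\tT}{\underline{\bm T}}
\newcommand{\one}{\bm 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\lVert #1\rVert_{\rm av}}
\DeclareMathOperator{\avg}{avg}

\begin{document}

\title{Polynomial-Time Reconstruction of Random Low-Rank Tensors from a Single Uniform Lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To sample a three-dimensional signal uniformly is to keep the entries whose indices lie on a lattice. Existing efficient schemes that complete tensors of rank above one from a nearly linear number of entries use samples that share a fiber. We prove two reconstruction theorems for lattices on which no two samples do. The first concerns real $N\times N\times N$ tensors of rank $F$ whose factors have independent, zero-mean, unit-variance, sub-Gaussian entries with bounded densities. With high probability, such a tensor is recovered to any accuracy in polynomial time from $NF^2\,{\rm polylog}(N)$ samples on one lattice, with no calibration data. This holds for every lattice with that many points that is defined by a congruence with odd modulus $n\geq N$ and invertible coefficients, and whose coordinate planes have short bases. It covers ranks up to $\sqrt N/{\rm polylog}(N)$. By comparison, known polynomial-time guarantees for uniformly random entries need about $N^{3/2}$ samples once the rank exceeds one. The second theorem concerns generic factors, exact samples and $1\ll F\ll N$. An explicit lattice, together with $O(F^2)$ calibration entries, then permits reconstruction by linear algebra from $(3+o(1))NF$ samples in total. The constant $3$ is optimal.
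\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} classical sampling theorem \cite{shannon} does two things. It says that equispaced samples determine a band-limited signal, and it gives a procedure that computes the signal from them. In several dimensions the equispaced sets are the lattices \cite{petersen}. They are also natural for acquisition hardware, and sheared lattices are a standard way to accelerate dynamic magnetic resonance imaging \cite{tsao}.

Kanatsoulis, Fu, Sidiropoulos and Ak\c{c}akaya \cite{source} showed that low tensor rank can replace bandwidth as the premise of regular sampling. Their slab, fiber and entry patterns are unions of overlapping complete sub-tensors. The sub-tensors are decomposed, and their factors are matched on the overlaps. This leaves out the most regular pattern of all. Consider the entries of an $N\times N\times N$ tensor that satisfy
\begin{equation}\label{eq:lattice}
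h_1i+h_2j+h_3k\equiv 0 \pmod n,
\end{equation}
where $h_1,h_2,h_3$ are coprime to $n$. About $N^3/n$ entries are kept. Once $n\geq N$, no two of them lie on a common fiber, so the only complete sub-tensors are single entries. We therefore ask: \textit{can a low-rank tensor be computed efficiently from a nearly linear number of samples on one lattice?}

Earlier work does not settle this question. Identifiability has been studied for fixed patterns \cite{ashraphijuo}, and about $N\log N$ random entries identify a generic tensor of fixed rank \cite{hamaguchi}, but these results give no efficient algorithm. For uniformly random entries and rank above one, the known polynomial-time guarantees need about $N^{3/2}$ samples \cite{jain,potechin}. In the noisy case this is conjectured to be unavoidable \cite{barak}. Designed patterns can do better by observing whole fibers \cite{sorensen,cross} or by sampling a few slabs densely, as in \cite{deli}, which uses $O(NF^2\log N+NF\log^2N)$ non-adaptive samples. Apart from \cite{source}, the closest work is wedge sampling \cite{wedge}. It attains a nearly linear sample size by drawing pairs of entries on a common fiber. Each of these designs depends on samples that share a fiber, and \eqref{eq:lattice} has none.

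\noindent\textbf{Contributions:} We answer the question affirmatively for a random factor model with independent zero-mean entries. Theorem~\ref{thm:main} gives polynomial-time reconstruction from any lattice \eqref{eq:lattice} with odd $n\geq N$, short planar bases, and at least $NF^2\,{\rm polylog}(N)$ points. For polylogarithmic rank this is within a polylogarithmic factor of the number of unknowns. The result follows from deterministic conditions on the factors (Theorem~\ref{thm:det}).

Our second result concerns a lattice supplemented by a small calibration region, as is customary in parallel imaging \cite{grappa}. For an explicit lattice, generic factors and $1\ll F\ll N$, Theorem~\ref{thm:cal} shows that a vanishing fraction of calibration samples brings the total down to $1+o(1)$ times the number of unknowns.

Several ingredients come from elsewhere. The local model that appears inside a lattice is the product of Mesner and Bhattacharya \cite{mesner}, which has been fitted by alternating least squares in \cite{tian}. Multiplying pairs of samples is the Cauchy--Schwarz step behind box norms \cite{gowers}, and is also the idea of \cite{wedge}. We use the rounding algorithm of \cite{mss} as a black box, projected gradient descent in the spirit of \cite{chenwainwright}, and the logarithmic linearization of rank-one completion \cite{kahle}. The proof of Theorem~\ref{thm:cal} is inspired by spatial coupling \cite{kudekar,walzer} and uses a balancing argument of the kind in \cite{aurenhammer}.

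\section{Tensor Algebra Preliminaries}
We consider $I\times J\times K$ tensors with a canonical polyadic decomposition
\[
\tX=\sum_{f=1}^F t_f,\quad t_f(i,j,k)=\lambda_f\A(i,f)\B(j,f)\C(k,f).
\]
The $t_f$ are the \emph{rank-one terms}, and $F$ is assumed known. Fixing $i$, $j$ or $k$ gives a horizontal, vertical or frontal slab. Fixing two indices gives a fiber. Throughout, $N=\max\{I,J,K\}$, $L=\log N$ and $[I]=\{1,\dots,I\}$.

The symbols $*$ and $\otimes$ denote the entrywise and Kronecker products, and $\one$ is the all-ones vector. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, $\avg$ for an average, and $\av{\cdot}$ for the root mean square of the entries. The letter $C$ denotes a constant that may change from line to line.

We use two published results.

\begin{Theorem}[{\cite[Thm.~5.2]{mss}}]\label{thm:mss}
Fix $\ell$, and let $\eta>0$ be smaller than an absolute constant. Let $\mathcal A$ be a system of polynomial inequalities in $\bm u$, with solutions $\bm u_1,\dots,\bm u_F$. Let $P$ be a polynomial map of degree at most $\ell$, and put $\bm b_f=P(\bm u_f)$. Suppose that $\|\bm b_f\|\geq1-\eta$ for all $f$, that $\|\sum_f\bm b_f\bm b_f^T\|\leq1+\eta$, and that
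\[
\textstyle\sum_f\langle\bm b_f,P(\bm u)\rangle^4\geq(1-\eta)\|P(\bm u)\|^4
\]
has a degree-$\ell$ sum-of-squares proof from $\mathcal A$. Then a randomized polynomial-time algorithm, given $\mathcal A$ and $P$, returns the $\bm b_f$ up to order, sign and error $O(\sqrt\eta)$.
\end{Theorem}

Its failure probability can be made exponentially small by repeating it and keeping an output that is close to most of the others.

\begin{Theorem}[{\cite[Thm.~A.1]{cgt}, after symmetrization and dilation}]\label{thm:ros}
Let $\bm E_j$ be independent zero-mean $d_1\times d_2$ matrices, and let
$\sigma^2=\max\{\|\sum_j\mathbb E\bm E_j\bm E_j^T\|,\|\sum_j\mathbb E\bm E_j^T\bm E_j\|\}$.
For $k\geq\max\{2,2\log(d_1+d_2)\}$,
\[
\Big(\mathbb E\big\|\textstyle\sum_j\bm E_j\big\|^k\Big)^{1/k}
\leq C\sqrt k\,\sigma+Ck\big(\mathbb E\max_j\|\bm E_j\|^k\big)^{1/k}.
\]
\end{Theorem}

\section{Lattice Sampling Mechanisms}
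Let $\Lambda\subset\mathbb Z^3$ be the solution set of \eqref{eq:lattice}, with $h_1,h_2,h_3$ coprime to $n$. The sampled set is $\Omega=\Lambda\cap([I]\times[J]\times[K])$. Let $\Lambda_l$ be the planar lattice of vectors in $\Lambda$ whose $l$th coordinate is zero. A vector $(x,y,z)$ is \emph{short} if
\[
|x|\leq I/100,\quad |y|\leq J/100,\quad |z|\leq K/100.
\]
We call $\Lambda$ \emph{fine} if each $\Lambda_l$ has a basis of short vectors. In that case $|\Omega|\leq1.05\,IJK/n$. Fine lattices are plentiful.

\begin{Prop}\label{prop:fine}
Let $I=J=K=N>120$.

(a) For an integer $1\leq s\leq N/100-1$, the lattice
\begin{equation}\label{eq:explicit}
i+sj+s^2k\equiv0\pmod{s^2+s+1}
\end{equation}
is fine and has odd modulus.

(b) For prime $n\geq N$, all but an $O(n/N^2)$ fraction of the choices of $(h_1,h_2,h_3)$ give a fine lattice.
\end{Prop}

The proof is in Appendix~\ref{app:lattice}.

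\subsection{General Strategy and Insight}
A lattice is closed under addition, and this supplies a substitute for sub-tensors. Take $e\in\Omega$ and sets $\mathcal P\subset\Lambda_1$, $\mathcal Q\subset\Lambda_2$, $\mathcal R\subset\Lambda_3$ of size $m$ such that $e+\mathcal P+\mathcal Q+\mathcal R\subset\Omega$. We call
\[
\tT(p,q,r)=\tX(e+p+q+r)
\]
a \emph{patch}, and identify each of the three sets with $[m]$. The first coordinate of $e+p+q+r$ does not depend on $p$, the second does not depend on $q$, and the third does not depend on $r$. Hence
\begin{equation}\label{eq:patch}
\tT(p,q,r)=\sum_{f=1}^F\lambda_f\U_f(q,r)\V_f(r,p)\W_f(p,q),
\end{equation}
where the $m\times m$ matrices $\U_f,\V_f,\W_f$ are filled with entries of the $f$th columns of $\A,\B,\C$. An entry may be repeated many times in such a matrix.

The slabs of a patch need not have low rank. However, in the entrywise product of slabs $q$ and $q'$, the factors $\V_f*\V_g$ have mean one for $f=g$ and mean zero otherwise. The product is thus a rank-$F$ matrix with singular values of order $m$, plus a fluctuation with norm of order $F\sqrt m$. The low-rank part dominates when $m\gg F^2$. We use it to separate the rank-one terms on each patch. Each term is then known on $\Omega$ and can be interpolated by itself.

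\subsection{Sampling without calibration}
The factor model is as follows, for a fixed constant $\kappa$.

\smallskip
\noindent\textbf{Model (M):} The entries of $\A,\B,\C$ are real and independent, with mean zero, variance one, sub-Gaussian norm at most $\kappa$, and densities bounded by $\kappa$. The weights $\lambda_f\in[1,L]$ are fixed and unknown.
\smallskip

This includes the standard Gaussian factors used in the synthetic experiments of \cite{source}.

\begin{Theorem}\label{thm:main}
There is $c=c(\kappa)$ with the following property. Let $N\geq c$, and let $\Lambda$ be a fine lattice with odd modulus $n\geq N$ such that
\begin{equation}\label{eq:rate}
IJK/n\ \geq\ NF^2\log^cN.
\end{equation}
Let $\tX$ follow (M). Suppose that its entries on $\Omega$ are given with arbitrary errors of size at most $\xi$, where $0<\xi\leq N^{-c}$. Then a randomized algorithm, running in time polynomial in $N$ and $\log(1/\xi)$, returns all the rank-one terms of $\tX$, up to order, with entrywise error at most $N^c\xi$ on the whole of $[I]\times[J]\times[K]$. It succeeds with probability at least $1-1/N$.
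\end{Theorem}

The proof is completed in Appendix~\ref{app:main}. With exact samples, $\xi$ may be as small as desired. For a cube, take \eqref{eq:explicit} with $s=\lfloor N/(FL^{c/2})\rfloor-1$. This gives $O(NF^2L^c)$ samples for every $F\leq\sqrt N/(2L^{c/2})$.

\begin{Remark}
The arithmetic conditions cannot be dropped. If $n$ is even, then $i+j+k$ is even on $\Omega$, and any term can be multiplied by $(-1)^{i+j+k}$ without changing the samples. If $h_3$ and $n$ had a common factor $d$ that does not divide both $h_1$ and $h_2$, any term could be multiplied by $\phi(h_1i)/\phi(-h_2j)$, for an arbitrary nonvanishing $d$-periodic $\phi$.
\end{Remark}

\subsection{Sampling with calibration}
Condition \eqref{eq:rate} exceeds the number of unknowns by a factor $F\,{\rm polylog}(N)$. A small calibration set removes this factor, and the need for Model (M).

\begin{Theorem}\label{thm:cal}
There are absolute constants $c_2,c_3$ with the following property. Let $I=J=K=N$ and $c_3\leq F\leq N/c_3$. Let $\Omega$ be given by \eqref{eq:explicit} with
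\[
s=\big\lfloor N/\sqrt{3F+c_2F^{3/4}}\big\rfloor-1 .
\]
Then $|\Omega|\leq3NF+O(NF^{3/4})$. Moreover, there is an explicit set of $O(F^2)$ calibration entries such that, if the factors are drawn from any absolutely continuous real or complex distribution and $\lambda_f=1$, then almost surely $\tX$ is recovered from its exact values on $\Omega$ and on that set. The factors are computed by one $F\times F$ eigendecomposition and $O(NF^3)$ arithmetic operations.
\end{Theorem}

The proof is in Appendix~\ref{app:cal}. For $F\leq N$ the tensors of rank $F$ form a set of dimension $F(3N-2)$, so no pattern with fewer entries determines a generic one. The sample size in Theorem~\ref{thm:cal} is therefore asymptotically optimal when $F\to\infty$ and $F/N\to0$.

\section{Deterministic Conditions and Insights}
Theorem~\ref{thm:main} uses the randomness of the factors only through a list of inequalities. We first fix the patches.

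\begin{Lemma}\label{lem:patches}
Let $\Lambda$ be fine, $n\geq N$, and $m=\lfloor IJK/(40Nn)\rfloor\geq3$. One can list at most $3|\Omega|$ patches of size $m$ that cover $\Omega$, such that any two are joined by a chain in which consecutive patches share a sample. In each patch, the $m$ entries of any row or column of $\U_f$ come from distinct rows of $\A$. The same holds for $\V_f$ and $\B$, and for $\W_f$ and $\C$.
\end{Lemma}

The proof is in Appendix~\ref{app:lattice}. For a patch and indices $q,q'$, define
\begin{align*}
\M_{qq'}(p,r)&=\tT(p,q,r)\,\tT(p,q',r),\\
\bS_{qq'}(r,f)&=\U_f(q,r)\,\U_f(q',r),\\
\bm Z_{qq'}(p,f)&=\W_f(p,q)\,\W_f(p,q').
\end{align*}
Model \eqref{eq:patch} is invariant under the \emph{rotation} $(p,q,r,\U,\V,\W)\mapsto(q,r,p,\V,\W,\U)$. A patch is \emph{$\delta$-incoherent} if $F^2\leq\delta^2m$ and the following hold in all three rotations.

\begin{enumerate}
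\item[(C1)] All entries of $\U_f$ have modulus at most $L$. Each row and column has mean square within $\delta$ of $1$ and, for every $\tau\geq\delta$, has at most $L\tau m$ entries of modulus at most $\tau$.
\item[(C2)] $\|\U_f*\U_g-1_{f=g}\one\one^T\|\leq\delta m/F$ for all $f,g$.
\item[(C3)] For all $p,r$, the matrix $\bm H(q,f)=\U_f(q,r)\W_f(p,q)$ satisfies $\|\bm H^T\bm H/m-\bm I\|\leq\delta/\sqrt F$.
\item[(C4)] For $q\neq q'$, omitting subscripts, $\bS^T\bS/m$ and $\bm Z^T\bm Z/m$ are within $\delta$ of $\bm I$ in spectral norm, and
\[\|\M-\bm Z\,{\rm diag}(\lambda_f^2)\,\bS^T\|\leq\delta m.\]
\item[(C5)] For distinct $q,q',q''$, let $\bm s_r,\bm s_r',\bm s_r''\in\mathbb R^F$ be the rows of $\bS_{qq'},\bS_{q'q''},\bS_{qq''}$. With $\bm e_f$ the standard basis vectors,
\begin{gather*}
\|\avg_r(\bm s_r\otimes\bm s'_r)(\bm s_r\otimes\bm s'_r)^T\|\leq L,\\
\|\avg_r\bm s''_r(\bm s_r\otimes\bm s'_r)^T-\textstyle\sum_f\bm e_f(\bm e_f\otimes\bm e_f)^T\|\leq\delta .
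\end{gather*}
\end{enumerate}

\begin{Theorem}\label{thm:det}
There is an absolute constant $c_1$ with the following property. Let $\Lambda$ be fine with odd $n\geq N$, let the factors be real, and let $\lambda_f\in[1,L]$. Suppose that the patches of Lemma~\ref{lem:patches} are $L^{-c_1}$-incoherent, and that
\begin{equation}\label{eq:sep}
|t_f(e)|\geq N^{-20},\qquad |t_f(e)-t_g(e)|\geq N^{-20}
\end{equation}
for all $e\in\Omega$, all $f$, and all $g\neq f$. Then the reconstruction guarantee of Theorem~\ref{thm:main} holds for $N\geq c$, with an absolute constant $c$. The failure probability is at most $N^{-2}$ and is over the algorithm's coins only.
\end{Theorem}

\begin{Prop}\label{prop:random}
In the setting of Lemma~\ref{lem:patches}, assume (M) and $0<\delta<1$. There is $c_0=c_0(\kappa)$ such that, if $N\geq c_0$ and $m\geq F^2L^{c_0}/\delta^2$, then with probability at least $1-N^{-2}$ all the listed patches are $\delta$-incoherent and \eqref{eq:sep} holds.
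\end{Prop}

The proofs are in Appendices~\ref{app:main} and~\ref{app:random}, respectively. Proposition~\ref{prop:random} allows any pattern of repetitions compatible with Lemma~\ref{lem:patches}. This matters because a patch has $m^2$ positions for at most $N$ rows of $\A$.

It is instructive to compare with classical aliasing. The zero-filled tensor is the average of $n$ modulated copies of $\tX$, so it is a sum of $nF$ rank-one tensors. For a cube at the rate \eqref{eq:rate}, $nF$ is about $N^2/F$. For $F\ll\sqrt N$ this is far above $N^{3/2}$, the range of the decomposition algorithm for random tensors in \cite{mss}. Working on patches avoids separating the aliases.

\section{Algorithmic Framework for Lattice Sampling}
Assume the hypotheses of Theorem~\ref{thm:det}, and put $\delta=L^{-c_1}$. The letter $\eps$ denotes a bound of the form $CL^C\delta^{1/C}$, with $C$ absolute and changing from line to line. Only finitely many such bounds occur. Choosing $c_1$ and then $N$ large makes all of them smaller than any prescribed constant. We write $\bm x\approx\bm y$ if $\av{\bm x-\bm y}\leq\eps$. Singular vectors and semidefinite programs are computed to polynomially many bits.

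\subsection{Step 1: Initializing each patch}
For signs $\chi_f(p),\sigma_f(q),\psi_f(r)$, a \emph{sign change} multiplies $\U_f(q,r)$ by $\sigma_f(q)\psi_f(r)$, $\V_f(r,p)$ by $\psi_f(r)\chi_f(p)$, and $\W_f(p,q)$ by $\chi_f(p)\sigma_f(q)$. It preserves each term of \eqref{eq:patch}, as well as (C1)--(C3).

\begin{Lemma}\label{lem:init}
From the samples of a patch one can compute, in randomized polynomial time, weights $\hat\lambda_f\in[1,L]$ and matrices $\U_f^0,\V_f^0,\W_f^0$ with entries in $[-L,L]$ such that, after a renumbering of the terms and a sign change, $|\hat\lambda_f-\lambda_f|\leq\eps$ and every row of $\U_f^0,\V_f^0,\W_f^0$ is $\approx$ the corresponding row of $\U_f,\V_f,\W_f$.
\end{Lemma}

The matrices $\M_{qq'}$ reveal the column spaces of the $\bS_{qq'}$. Triple products then single out the individual columns. The details are in Appendix~\ref{app:init}.

\subsection{Step 2: Separating the terms}
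\begin{Lemma}\label{lem:refine}
Starting from the output of Lemma~\ref{lem:init}, one can compute the $F$ terms of \eqref{eq:patch} with entrywise error at most $N^C\xi$, in time polynomial in $N$ and $\log(1/\xi)$.
\end{Lemma}

The initial accuracy is only inverse polylogarithmic, so errors in different terms could add coherently. We prevent this with a semidefinite constraint, and run projected gradient descent. See Appendix~\ref{app:refine}.

\subsection{Step 3: Matching and interpolation}
Terms from different patches are matched by their values on shared samples. Each term is then extended from $\Omega$ by solving one linear system for its log-magnitudes and one for its signs. The next lemma, proved in Appendix~\ref{app:lattice}, shows that this is well posed.

\begin{Lemma}\label{lem:rankone}
Let $\Lambda$ be fine and $n$ odd, and let $\varphi(i,j,k)=u(i)+v(j)+w(k)$. If $u,v,w$ are real and $|\varphi|\leq\eta$ on $\Omega$, then $|\varphi|\leq N^C\eta$ on $[I]\times[J]\times[K]$. If they take values in $\mathbb Z/2\mathbb Z$ and $\varphi=0$ on $\Omega$, then $\varphi=0$ everywhere.
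\end{Lemma}

\section{Conclusion}
One sparse lattice suffices to reconstruct a random low-rank tensor in polynomial time, although it contains no two entries of any fiber. With a small calibration set, an explicit lattice reaches the optimal sample size for generic tensors with $1\ll F\ll N$. Both results are asymptotic. Theorem~\ref{thm:main} relies on large semidefinite programs and tolerates only inverse polynomial errors, and Theorem~\ref{thm:cal} assumes exact samples. We have not shown that the factor $F^2$ in \eqref{eq:rate} is necessary for efficient reconstruction without calibration.

\appendices

\section{Proof of Proposition \ref{prop:fine} and Lemmas \ref{lem:patches}, \ref{lem:rankone}}\label{app:lattice}
\emph{Proposition~\ref{prop:fine}.} (a) The modulus $n=s^2+s+1$ is odd, and $s^3\equiv1$. Multiplying \eqref{eq:explicit} by $s$ shows that $\Lambda$ is invariant under cyclic shifts of the coordinates. The vectors $(s,-1,0)$ and $(1,s+1,0)$ lie in $\Lambda_3$ and have determinant $n$, so they form a short basis.

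(b) A reduced basis of $\Lambda_l$ has lengths $\ell_1\leq\ell_2$ with $\ell_1\ell_2\leq2n/\sqrt3$. It is short if $\ell_1\geq120n/N$. There are $O(n^2/N^2)$ nonzero planar integer vectors of length below $120n/N$. None is zero modulo $n$, so each lies in $\Lambda_l$ for at most a $1/(n-1)$ fraction of the coefficients. \hfill$\blacksquare$

\smallskip
We record two facts about a fine lattice.

(F1) The points of $\Lambda$ in the plane of a horizontal slab form a coset of $\Lambda_1$. The basis parallelograms centered at these points have area $n$ and tile the plane. Each extends at most $J/100$ and $K/100$ from its center. Hence a $\tau J\times\tau K$ rectangle, $\tau\geq0.02$, contains between $(\tau-0.02)^2JK/n$ and $(\tau+0.02)^2JK/n$ points. Also, the slab has a \emph{central sample}, with $|j-J/2|\leq J/100$ and $|k-K/2|\leq K/100$. The same holds in the other modes.

(F2) Both $\Lambda_2$ and $\Lambda_3$ project onto $\mathbb Z$ in the first coordinate. So the first coordinates $x',x''$ of a basis of either are coprime. By the Fine--Wilf theorem \cite{finewilf}, steps $\pm x',\pm x''$ connect any interval of at least $|x'|+|x''|$ integers. The same holds in the other modes.

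\smallskip
\emph{Lemma~\ref{lem:patches}.} Fix a central sample in each slab. Take $e\in\Omega$ and a slab through it, say the horizontal one, with central sample $e+p^\circ$. Call a vector \emph{inward} if each coordinate is at most one fifth of the corresponding side in modulus, and is zero or points from $e$ toward the farther face. By (F1), each $\Lambda_l$ has at least $m$ inward vectors.

Choose $\mathcal Q$ and $\mathcal R$ among these, including $0$ in both. Let $\mathcal P$ consist of $0$, $p^\circ$, and further inward vectors. All sums $e+p+q+r$ lie in the box. This gives a patch that contains $e$ and the central sample.

These patches link all samples of a slab. If $(x,0,z)$ belongs to the short basis of $\Lambda_2$ and $i,i+x\in[I]$, then the central sample of horizontal slab $i$ shares a vertical slab with its translate by $(x,0,z)$. By (F2), all horizontal slabs are linked.

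Finally, two samples of a patch that differ only in $q$ have the same $j$. If they had the same $i$ or the same $k$, they would share a fiber, which is impossible for $n\geq N$. The other cases are symmetric. \hfill$\blacksquare$

\smallskip
\emph{Lemma~\ref{lem:rankone}.} Write $\doteq$ for equality up to $N^C\eta$ in the real case, and for equality in the binary case. Take short basis vectors $d=(x,y,0)\in\Lambda_3$ and $d'=(x',0,z')\in\Lambda_2$. Suppose $i,i+x,i+x',i+x+x'\in[I]$, and let $e$ be the central sample of slab $i$. The alternating sum of $\varphi$ over $e,e+d,e+d',e+d+d'\in\Omega$ gives
\[
u(i+x+x')-u(i+x')\doteq u(i+x)-u(i).
\]
This holds for both choices of $d'$. By (F2), $u(i+x)-u(i)$ is $\doteq$ a constant. Hence the increment $u(i+1)-u(i)$ is unchanged, up to $\doteq$, by a shift of $x$, for both choices of $d$. By (F2) again, it is $\doteq$ a constant $\omega_1$. Likewise $v$ and $w$ have increments $\omega_2$ and $\omega_3$. Each of these steps adds at most $N$ relations.

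Comparing two samples that differ by $d$ gives $x\omega_1+y\omega_2\doteq0$. The two choices of $d$ have determinant $\pm n$, so $n\omega_1\doteq0$. Thus $\omega_1\doteq0$; the binary case uses that $n$ is odd. Similarly $\omega_2\doteq\omega_3\doteq0$. So $\varphi$ is $\doteq$ a constant, and its values on $\Omega$ show that $\varphi\doteq0$. \hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:random}}\label{app:random}
Constants here may depend on $\kappa$. Note that $F^2\leq m\leq N/40$, and that there are $O(N^7)$ inequalities to check over all patches. We apply Theorem~\ref{thm:ros} with $k=\lceil20L\rceil$, followed by Markov's inequality. For at most $N$ summands with $(\mathbb E\|\bm E_j\|^k)^{1/k}\leq b$, the sum has norm at most $L^C(\sigma+b)$ except with probability $N^{-20}$.

\emph{(C1).} The entries of a row or column are independent by Lemma~\ref{lem:patches}. The three claims follow from sub-Gaussian tails, Bernstein's inequality, and the Dvoretzky--Kiefer--Wolfowitz inequality. The last bounds the number of entries of modulus at most $\tau$ by $(2\kappa\tau+\delta)m$.

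\emph{(C2).} The matrix is $\sum_i(\A(i,f)\A(i,g)-1_{f=g})\bm P_i$, where $\bm P_i$ marks the positions that use row $i$ of $\A$. Each $\bm P_i$ is a partial permutation matrix. Hence $\sigma^2\leq Cm$, and the norm is at most $L^C\sqrt m\leq\delta m/F$.

\emph{The bound on $\M$ in (C4).} Condition on $\A$ and $\C$, with entries bounded by $L$. Then $\M(p,r)=\langle\bm g,\B(j,:)\rangle\langle\bm g',\B(j,:)\rangle$, where $j=j(p,r)$ and $\bm g,\bm g'$ are fixed vectors of norm at most $L^3\sqrt F$. Its mean $\langle\bm g,\bm g'\rangle$ is the $(p,r)$ entry of $\bm Z\,{\rm diag}(\lambda_f^2)\bS^T$.

Group the centered entries by $j$. This gives independent matrices $\bm E_j$, each supported on a partial permutation. So $\|\bm E_j\|$ is the largest modulus of an entry, and $\bm E_j\bm E_j^T$ and $\bm E_j^T\bm E_j$ are diagonal. Thus $b\leq FL^C$ and $\sigma^2\leq mF^2L^C$. The norm of the sum is at most $L^CF\sqrt m\leq\delta m$.

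\emph{The remaining bounds in (C3)--(C5).} Each concerns a block of an average of $m$ matrices $\bm\zeta\bm\zeta^T$ with $\bm\zeta\in\mathbb R^d$. Here $d=F$, except in (C5), where $\bm\zeta=(\bm s''_r,\bm s_r\otimes\bm s'_r)$ and $d=F+F^2$. Each summand depends on at most three factor rows, and each such row is used by at most three summands. The summands therefore split into seven classes, each consisting of independent terms.

In (C3) and (C4), $\mathbb E\bm\zeta\bm\zeta^T=\bm I$. In (C5), the three rows of $\A$ involved are distinct. So $\bm s''_r$ has second moment $\bm I$, the second moment of $\bm s_r\otimes\bm s'_r$ is diagonal with bounded entries, and
\[\mathbb E\,\bm s''_r(h)\bm s_r(f)\bm s'_r(g)=1_{f=g=h}.\]
In all cases $\|\mathbb E\bm\zeta\bm\zeta^T\|\leq C$, and the $k$th moment norm of $\|\bm\zeta\|^2$ is at most $dL^C$. Truncating $\|\bm\zeta\|^2$ at a constant multiple of this level gives $\|\mathbb E\|\bm\zeta\|^2\bm\zeta\bm\zeta^T\|\leq dL^C$. The average is thus within $L^C(\sqrt{d/m}+d/m)$ of its mean. For large $c_0$, this is at most $\delta/\sqrt F$ when $d=F$, and at most $\delta$ when $d=F+F^2$.

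\emph{Condition \eqref{eq:sep}.} All factor entries have modulus at least $N^{-5}$, except with probability $O(N^{-3})$. Fix $e=(i,j,k)$ and $f\neq g$, and condition on all entries but $\A(i,f)$. If $|\B(j,f)\C(k,f)|\geq N^{-10}$, then $t_f(e)-t_g(e)$ has density at most $\kappa N^{10}$. A union bound over the $O(N^3)$ choices of $(e,f,g)$ finishes the proof. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:init}}\label{app:init}
Every estimate below is clipped to the known range of its target, which is $[-L,L]$, $[-L^2,L^2]$ or $[1,L]$. Clipping does not increase errors, and products of such bounded arrays preserve $\approx$. The sample errors change each $\M_{qq'}$ by at most $\delta m$ in norm, and change \eqref{eq:vhat} below by at most $\delta$. We absorb them in $\eps$. By (C4), $\|\M_{qq'}\|\leq2L^2m$ for $q\neq q'$.

\emph{1) The columns of $\bS_{qq''}$.} Fix distinct $q,q',q''$, and write $\bS_1,\bS_2,\bS_3$ for $\bS_{qq'},\bS_{q'q''},\bS_{qq''}$. Let $\bm\Pi_l$ project onto the $F$ leading right singular vectors of the corresponding $\M$. The rank-$F$ matrix in (C4) has $F$th singular value at least $(1-\delta)m$. By Wedin's perturbation bound,
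\begin{equation}\label{eq:proj}
\|\bm\Pi_l-\bS_l\bS_l^T/m\|\leq\eps .
\end{equation}
Let $\mathcal A$ be the following system in $\bm x_1,\bm x_2,\bm x_3\in\mathbb R^m$, for all $l$ and $r$:
\begin{gather*}
\bm x_l(r)^2\leq L^4,\qquad \av{\bm x_l}^2\leq1+\delta,\\
\av{\bm x_l-\bm\Pi_l\bm x_l}^2\leq\eps,\qquad
\avg(\bm x_1*\bm x_2*\bm x_3)\geq1-\delta .
\end{gather*}
For each $f$, the $f$th columns of $\bS_1,\bS_2,\bS_3$ solve $\mathcal A$, by (C1), (C4), (C5) and \eqref{eq:proj}.

We verify the last hypothesis of Theorem~\ref{thm:mss}. We use only products of constraints with each other and with squares, spectral bounds on quadratic forms, and the inequality $2ab\leq a^2/\tau+\tau b^2$ for constants $\tau>0$. The derivation is therefore a sum-of-squares proof of constant degree.

Put $\bm\alpha_l=\bS_l^T\bm x_l/m$ and $\bm y_l=\bS_l\bm\alpha_l$. By (C4) and \eqref{eq:proj},
\[
\|\bm\alpha_l\|^2\leq1+\eps,\quad \av{\bm y_l}^2\leq2,\quad \av{\bm x_l-\bm y_l}^2\leq\eps .
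\]
The difference $\bm x_1*\bm x_2*\bm x_3-\bm y_1*\bm y_2*\bm y_3$ equals
\begin{multline*}
(\bm x_1-\bm y_1)*(\bm x_2*\bm x_3)+(\bm x_2-\bm y_2)*(\bm y_1*\bm x_3)\\
+(\bm x_3-\bm y_3)*(\bm y_1*\bm y_2).
\end{multline*}
The three second factors have mean squares at most $L^8$, $2L^4$ and, by (C5), $L\|\bm\alpha_1\|^2\|\bm\alpha_2\|^2\leq2L$. Hence $\avg(\bm y_1*\bm y_2*\bm y_3)\geq1-\eps$. The second part of (C5) now gives
\[
\textstyle\sum_f\bm\alpha_1(f)\bm\alpha_2(f)\bm\alpha_3(f)\geq1-\eps .
\]
Apply $abc\leq a^2/2+b^4/4+c^4/4$ to each summand, and use $\sum_f\bm\alpha_2(f)^4\leq\|\bm\alpha_2\|^4$. We obtain $\sum_f\bm\alpha_3(f)^4\geq1-\eps$, and therefore
\[
\textstyle\sum_f\bm\alpha_3(f)^4\geq(1-\eps)\av{\bm x_3}^4 .
\]
Theorem~\ref{thm:mss} applies with $P=\bm x_3/\sqrt m$ and $\bm b_f=\bS_3(:,f)/\sqrt m$. Thus, for every pair $q\neq q''$, we obtain a list of $F$ vectors that are $\approx$ the columns of $\bS_{qq''}$, up to order and sign.

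\emph{2) Common labels.} Number the terms according to the list for the pair $(1,2)$. For $q\geq3$, take one vector from each of the lists for $(1,2)$, $(2,q)$ and $(1,q)$. By (C5), the average of their product has modulus $1\pm\eps$ if all three belong to the same term, and at most $\eps$ otherwise. This labels the list for $(1,q)$.

Fix $f$ and omit it from the notation. For $q\geq2$ we now have
\[
\hat{\bm x}_q\approx\sigma(q)\,\U(1,:)*\U(q,:)
\]
with unknown signs $\sigma(q)$. By (C4),
\[
\M_{1q}\hat{\bm x}_q/m\approx\sigma(q)\lambda^2\,\W(:,1)*\W(:,q).
\]
Set $\hat\lambda=\av{\M_{12}\hat{\bm x}_2/m}^{1/2}$, so that $|\hat\lambda-\lambda|\leq\eps$. Then
\[\hat{\bm z}_q:=\M_{1q}\hat{\bm x}_q/(m\hat\lambda^2)\approx\sigma(q)\W(:,1)*\W(:,q).\]

\emph{3) Estimates of $\U$ and $\W$.} Let $\rho(r)$ be the root mean square of $\hat{\bm x}_q(r)$ over $q\geq2$. By (C1) and the triangle inequality, $\rho\approx|\U(1,:)|$. Define $\hat\U(1,r)=\rho(r)$ and $\hat\U(q,r)=\hat{\bm x}_q(r)/\rho(r)$, clipped, with value $0$ if $\rho(r)=0$. Put $\sigma(1)=1$, and let $\psi(r)\in\{\pm1\}$ be the sign of $\U(1,r)$. We claim that every row of $\hat\U$ is $\approx$ the corresponding row of
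\[\U^\circ(q,r)=\sigma(q)\psi(r)\U(q,r).\]
Let $\eta\geq\delta$ bound the errors of $\rho$ and $\hat{\bm x}_q$ in $\av{\cdot}$. Discard those $r$ for which $|\U(1,r)|\leq\eta^{1/4}$, or for which either error exceeds $\eta^{1/2}$. By (C1) and Markov's inequality, they form a fraction at most $L\eta^{1/4}+2\eta$, and their errors are at most $2L$. At all other $r$ the quotient has error at most $CL\eta^{1/4}$. This proves the claim.

The same construction applied to the $\hat{\bm z}_q$ gives $\hat\W$. Every column of it is $\approx$ the corresponding column of $\W^\circ(p,q)=\chi(p)\sigma(q)\W(p,q)$, where $\chi(p)$ is the sign of $\W(p,1)$.

\emph{4) An estimate of $\V$.} Define
\begin{equation}\label{eq:vhat}
\hat\V(r,p)=\hat\lambda^{-1}\avg_q\tT(p,q,r)\hat\U(q,r)\hat\W(p,q).
\end{equation}
With $\U^\circ,\W^\circ$ in place of $\hat\U,\hat\W$, the average is within $\delta L^2$ of $\lambda\psi(r)\chi(p)\V(r,p)$, by (C3). The replacement error is the sum of two arrays of the form
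\[\bm E(r,p)=\avg_q\tT(p,q,r)\bm a_q(r)\bm b_q(p).\]
Here $\bm a_q,\bm b_q$ have entries bounded by $2L$, and $\av{\bm a_q}\av{\bm b_q}\leq\eps$ for every $q$. Expanding the square,
\[
\av{\bm E}^2=m^{-4}\sum_{q,q'}(\bm b_q*\bm b_{q'})^T\M_{qq'}(\bm a_q*\bm a_{q'}).
\]
The terms with $q\neq q'$ contribute at most $\eps$, because $\|\M_{qq'}\|\leq2L^2m$. Those with $q=q'$ contribute at most $L^CF^2/m\leq\eps$, because $\|\M_{qq}\|\leq mF^2L^8$. Hence $\hat\V(r,p)\approx\psi(r)\chi(p)\V(r,p)$ as a whole matrix.

\emph{5) Accuracy in every row.} A few rows of $\hat\V_f$ and $\hat\W_f$ may still be inaccurate. Run steps 1)--3) on the rotated patch. This gives matrices $\tilde\V_g$ that are accurate in every row for $\V_{\pi(g)}$, up to row and column signs and an unknown permutation $\pi$.

By (C2), $\hat\V_f*\tilde\V_g$ has norm at most $\eps m$ if $\pi(g)\neq f$. If $\pi(g)=f$, it is within $\eps m$ of $\bm a\bm b^T$, where the sign vectors $\bm a,\bm b$ record the differences between the row and column signs of the two estimates. This identifies $\pi$. The signs $\hat{\bm a},\hat{\bm b}$ of the leading singular pair agree with $\pm(\bm a,\bm b)$ outside $\eps m$ positions.

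Put $\V_f^0=\tilde\V_g*(\hat{\bm a}\hat{\bm b}^T)$. Every row of $\V_f^0$ is $\approx$ that of $\psi'(r)\chi(p)\V_f(r,p)$, for signs $\psi'$ that equal $\psi$ outside $\eps m$ positions. The other rotation gives $\W_f^0$, accurate in every row for $\chi'(p)\sigma(q)\W_f(p,q)$, with $\chi'=\chi$ outside $\eps m$ positions. Let $\U_f^0=\hat\U_f$.

Changing $\eps m$ signs within a bounded row preserves $\approx$. So all rows of all three matrices are accurate for the sign change $(\chi',\sigma,\psi')$. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:refine}}\label{app:refine}
Apply the renumbering and sign change of Lemma~\ref{lem:init}. For a triple $\theta=(\U',\V',\W')$ of families of $F$ matrices, let $\Phi(\theta)$ be the right side of \eqref{eq:patch} with these matrices and the weights $\hat\lambda_f$. The map $\Phi$ is trilinear. Write $\theta^0=(\U^0,\V^0,\W^0)$.

\emph{1) Fixing the scaling.} Fix $f$ and omit it. Consider $\bm K_1=\U^0*\U/m$, $\bm K_2=\V^0*\V/m$ and $\bm K_3=\W^0*\W/m$. By Lemma~\ref{lem:init}, (C1) and (C2), each is within $\eps$ of $\one\one^T/m$ in norm, has row sums $1\pm\eps$, and has entries bounded by $L^2/m$. Each therefore maps a vector that is $\approx\one$ to a vector with all entries $1\pm\eps$.

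Apply $\bm K_3\bm K_1\bm K_2$ and divide by the mean. This maps the convex set $\{\bm z:\avg\bm z=1,\ \av{\bm z-\one}\leq1\}$ continuously into its subset where $\bm z\approx\one$. By Brouwer's theorem there is a fixed point $\bm z$. Put $\bm y=\bm K_2\bm z$ and $\bm x=\bm K_1\bm y$. Then $\bm K_3\bm x=\nu\bm z$ with $\nu=1\pm\eps$, and all entries of $\bm x,\bm y,\bm z$ are $1\pm\eps$. Define
\begin{align*}
\U^\star(q,r)&=\U(q,r)\,\bm y(r)/\bm x(q),\\
\V^\star(r,p)&=\V(r,p)\,\bm z(p)/\bm y(r),\\
\W^\star(p,q)&=(\lambda/\hat\lambda)\,\W(p,q)\,\bm x(q)/\bm z(p).
\end{align*}
Doing this for every $f$ gives a point $\theta^\star$ such that $\Phi(\theta^\star)$ has exactly the terms of \eqref{eq:patch}.

\emph{2) The feasible set.} We say that $\W'$ has a \emph{lift} if there are $m\times m$ matrices $\bm\Gamma_{fg}=\bm\Gamma_{gf}$ such that, for all $p,q$,
\begin{gather*}
[\bm\Gamma_{fg}(p,q)]_{f,g}\succeq[\W'_f(p,q)\W'_g(p,q)]_{f,g},\\
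\bm\Gamma_{ff}(p,q)\leq4L^2,\qquad\|\bm\Gamma_{fg}\|\leq2\delta m/F\quad(f\neq g).
\end{gather*}
By (C1) and (C2), $\W^\star$ has the lift $\bm\Gamma_{fg}=\W_f^\star*\W_g^\star$. In the same way, $\U^\star$ and $\V^\star$ have lifts. Let $\mathcal K$ be the set of $\theta$ such that:
\begin{enumerate}
\item[(K1)] all entries are bounded by $2L$, and every row is within $\eta$ of its row in $\theta^0$, in the norm $\av{\cdot}$;
\item[(K2)] every row of $\U_f^0*\U'_f$ and of $\V_f^0*\V'_f$ has mean $1$, and for each $f$ the rows of $\W_f^0*\W'_f$ have equal means;
\item[(K3)] $\W'$ has a lift.
\end{enumerate}
By Schur complements, $\mathcal K$ is convex and is described by a semidefinite program of polynomial size. By step 1), $\theta^\star\in\mathcal K$ for an $\eta$ of the form $\eps$.

Fix $\theta\in\mathcal K$, and put $\Delta=\theta-\theta^\star=(\dot\U,\dot\V,\dot\W)$. Its entries are bounded by $4L$, and its rows have norm at most $2\eta\sqrt m$. Write
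\[
\Phi(\theta)-\tT=E_1+E_2+E_3,
\]
where $E_d$ is homogeneous of degree $d$ in $\Delta$.

\emph{3) The nonlinear terms are small.} For fixed $r$, write $\dot{\bm u}_f,\bm u_f^\star$ for the $r$th columns of $\dot\U_f,\U_f^\star$, and $\dot{\bm v}_f,\bm v_f^\star$ for the $r$th rows of $\dot\V_f,\V_f^\star$. If $\W''$ has a lift $\bm\Gamma$, then
\[
\|\Phi(\dot\U,\dot\V,\W'')\|_{\rm F}^2\leq\sum_{r,f,g}\hat\lambda_f\hat\lambda_g(\dot{\bm v}_f*\dot{\bm v}_g)^T\bm\Gamma_{fg}(\dot{\bm u}_f*\dot{\bm u}_g).
\]
The terms with $f=g$ total at most
\[\textstyle 4L^4\sum_{r,f}\|\dot{\bm v}_f\|^2\|\dot{\bm u}_f\|^2\leq16L^4\eta^2m\|\Delta\|_{\rm F}^2.\]
Each term with $f\neq g$ is at most $32L^4(\delta m/F)\|\dot{\bm v}_f\|\|\dot{\bm u}_f\|$. These terms total at most $32L^4\delta m\|\Delta\|_{\rm F}^2$.

Taking $\W''=\W^\star$ and rotating bounds the three parts of $E_2$. Also $E_3=\Phi(\dot\U,\dot\V,\W')-\Phi(\dot\U,\dot\V,\W^\star)$, and both $\W'$ and $\W^\star$ have lifts. Hence
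\begin{equation}\label{eq:nonlin}
\|E_2\|_{\rm F}+\|E_3\|_{\rm F}\leq\eps\sqrt m\,\|\Delta\|_{\rm F}.
\end{equation}

\emph{4) The linear term is well conditioned.} Write $E_1=E_U+E_V+E_W$, according to the factor that is perturbed. The scaling in step 1) only multiplies the columns of $\bm H$ in (C3) by $1\pm\eps$. So
\[\textstyle\|E_V\|_{\rm F}^2=(1\pm\eps)m\sum_f\hat\lambda_f^2\|\dot\V_f\|_{\rm F}^2,\]
and similarly for $E_U$ and $E_W$. Next,
\[
\langle E_U,E_V\rangle=\sum_{r,f,g}\hat\lambda_f\hat\lambda_g(\bm v_f^\star*\dot{\bm v}_g)^T(\W_f^\star*\W_g^\star)(\dot{\bm u}_f*\bm u_g^\star).
\]
The middle matrix has norm at most $2\delta m/F$ for $f\neq g$, and is within $\eps m$ of $\one\one^T$ for $f=g$. By Cauchy--Schwarz, up to an error $\eps m\|\Delta\|_{\rm F}^2$ the sum equals
\[
\textstyle\sum_{r,f}\hat\lambda_f^2\,\langle\bm v_f^\star,\dot{\bm v}_f\rangle\,\langle\bm u_f^\star,\dot{\bm u}_f\rangle .
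\]
Replacing $\bm v_f^\star$ by $\V_f^0(r,:)$ costs another such error. The first inner product then vanishes by (K2). The same argument bounds $\langle E_W,E_U\rangle$.

For $\langle E_V,E_W\rangle$ the argument leaves
\[
\textstyle\sum_{p,f}\hat\lambda_f^2\,\langle\W_f^0(p,:),\dot\W_f(p,:)\rangle\,\langle\V_f^\star(:,p),\dot\V_f(:,p)\rangle .
\]
By (K2), the first inner product is a number $\mu_f$ independent of $p$. Summing its square over $p$ gives $|\mu_f|\leq L\|\dot\W_f\|_{\rm F}$. The second inner products sum over $p$ to
\[\langle\V_f^\star,\dot\V_f\rangle=\langle\V_f^\star-\V_f^0,\dot\V_f\rangle,\]
which has modulus at most $\eps m\|\dot\V_f\|_{\rm F}$. So all three cross terms are at most $\eps m\|\Delta\|_{\rm F}^2$ in modulus, and
\begin{equation}\label{eq:lin}
(1-\eps)m\|\Delta\|_{\rm F}^2\leq\|E_1\|_{\rm F}^2\leq2L^2m\|\Delta\|_{\rm F}^2 .
\end{equation}

\emph{5) Convergence.} Let $G$ be the gradient of $\frac12\|\Phi(\theta)-\tT\|_{\rm F}^2$. By \eqref{eq:nonlin} and \eqref{eq:lin},
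\[
\langle G,\Delta\rangle=\langle E_1+E_2+E_3,\,E_1+2E_2+3E_3\rangle\geq\tfrac m2\|\Delta\|_{\rm F}^2 .
\]
By (K1), the Jacobian of $\Phi$ has norm at most $12L^3\sqrt{Fm}$. So $\|G\|_{\rm F}\leq\beta m\|\Delta\|_{\rm F}$, where $\beta=24L^4\sqrt F$. A gradient step of size $1/(2\beta^2m)$ therefore multiplies $\|\Delta\|_{\rm F}^2$ by at most $1-1/(4\beta^2)$. Projection onto $\mathcal K$ does not increase the distance to $\theta^\star$.

Start from the projection of $\theta^0$. Sample errors, and projections computed to accuracy $\xi$, add at most $N^C\xi$ per step. After $O(\beta^2\log(N/\xi))$ steps, $\|\Delta\|_{\rm F}\leq N^C\xi$. Multiplying the estimated factors gives the terms with the claimed accuracy. \hfill$\blacksquare$

\section{Proof of Theorems \ref{thm:main}, \ref{thm:det}}\label{app:main}
For Theorem~\ref{thm:det}, apply Lemmas~\ref{lem:init} and~\ref{lem:refine} to every patch of Lemma~\ref{lem:patches}. Repeat the calls to Theorem~\ref{thm:mss} so that the total failure probability is at most $N^{-2}$.

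For large $c$, the errors are below $N^{-20}/4$. By \eqref{eq:sep}, a shared sample determines the correspondence between the terms of two patches. Since the patches are linked, we obtain each $t_f$ on all of $\Omega$, with correct signs and with log-magnitudes accurate to $N^C\xi$.

Fit a function $u(i)+v(j)+w(k)$ to the log-magnitudes by least squares, and another to the signs by elimination modulo $2$. The true factors provide a real fit with residual at most $N^C\xi$, and an exact binary fit. Apply Lemma~\ref{lem:rankone} to the differences between the computed and true fits. The signs are correct on the whole box, and the log-magnitudes are accurate there to $N^C\xi$. Every factor row occurs in some patch, so $|t_f|\leq L^4$ by (C1). This proves Theorem~\ref{thm:det}.

For Theorem~\ref{thm:main}, take $c\geq c_0+2c_1+1$ and large enough. Then \eqref{eq:rate} gives $m\geq F^2L^{c_0+2c_1}$. Proposition~\ref{prop:random} with $\delta=L^{-c_1}$ supplies the hypotheses of Theorem~\ref{thm:det}. \hfill$\blacksquare$

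\section{Proof of Theorem \ref{thm:cal}}\label{app:cal}
Let $n=s^2+s+1$ and $D=N^2/n$. We choose $c_2$ large and then $c_3$ large. Then $n\geq2N$, $D\leq5F$, and
\[
3F+c_2F^{3/4}\leq D\leq3F+O(F^{3/4}).
\]
Scale all indices by $1/N$. By the proof of Proposition~\ref{prop:fine}(a), the planar cells have area $1/D$ and diameter $O(D^{-1/2})$. Each slab thus has $D+O(\sqrt D)$ samples, which gives the bound on $|\Omega|$.

We shall order the factor rows so that each row outside a small set is the last of the three rows in at least $F$ samples.

\emph{1) A time coordinate.} Let $\vartheta(i)\in\{0,\dots,n-1\}$ be the residue of $si$. Using $s^2\equiv-s-1$ and cyclic symmetry, every sample $(i,j,k)$ satisfies
\begin{equation}\label{eq:time}
\vartheta(i)-j\equiv\vartheta(j)-k\equiv\vartheta(k)-i\pmod n .
\end{equation}
Define
\[
\mathcal S=\{i\in[N]:\vartheta(i)<N\ \text{or}\ \vartheta(i)>n-N\}.
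\]
If one of $i,j,k$ lies outside $\mathcal S$, there is no wrap-around, and the three integers in \eqref{eq:time} are equal.

The set $\mathcal S$ corresponds bijectively to the points $(i,t)$ with $t\equiv si\pmod n$, $i\in[N]$ and $|t|<N$. This planar lattice has the basis $(1,s),(s+1,-1)$. So $|\mathcal S|=2D+O(\sqrt D)$, which lies between $F$ and $O(F)$.

\emph{2) Balancing the order.} Split $(0,1]$ into $\ell=\lceil D^{1/4}\rceil$ equal intervals. Let $g$ be a function that is constant on each of them. For independent uniform $x,y,z$, consider the scores
\begin{equation}\label{eq:scores}
g(x)+y,\qquad g(y)+z,\qquad g(z)+x .
\end{equation}
Let $\Psi(g)$ be the expected largest score minus $\mathbb Eg(x)$. This is a convex function of the $\ell$ values of $g$. It is unchanged by adding a constant to $g$, and
\[
\Psi(g)\geq\tfrac12\mathbb E|g(x)-g(y)|\geq(\max g-\min g)/\ell^2 .
\]
So it has a minimizer, which we fix. Ties have probability zero, so $\Psi$ is differentiable. By cyclic symmetry, its derivative with respect to the value on an interval $\mathcal I$ is
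\[
3\Pr(x\in\mathcal I,\ \text{the first score is largest})-1/\ell .
\]
This vanishes at the minimizer. Hence, given $x\in\mathcal I$, the first score is largest with probability exactly $1/3$.

As $x$ varies within $\mathcal I$, only the condition $y>g(z)+x-g(x)$ changes, and its threshold moves by at most $1/\ell$. So for \emph{every} $x$, the set of $(y,z)$ on which the first score is strictly largest has area at least $1/3-1/\ell$.

This set meets each of the $\ell^2$ grid squares in a convex polygon. These polygons have total perimeter at most $4\ell$. Every point of a polygon that is more than a cell diameter from its boundary lies in the cell of a lattice point of that polygon. Thus every horizontal slab has at least
\[
D\big(1/3-1/\ell-C\ell D^{-1/2}\big)\geq D/3-CD^{3/4}\geq F
\]
samples on which the first score is strictly largest.

Give row $i$ of each factor matrix the priority $\vartheta(i)+Ng(i/N)$. If $i\notin\mathcal S$, then by step 1) the priorities of the three rows in a sample $(i,j,k)$ are $N$ times the scores \eqref{eq:scores} at $(i,j,k)/N$, plus a common constant. So $\A(i,:)$ occurs in at least $F$ samples whose other two rows have strictly smaller priority. By cyclic symmetry, the same holds for the rows of $\B$ and $\C$ indexed outside $\mathcal S$.

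\emph{3) Calibration.} Choose $i_1,k_1,k_2\in\mathcal S$ with $k_1\neq k_2$. Observe
\[
\mathcal S\times\mathcal S\times\{k_1,k_2\}\quad\text{and}\quad\{i_1\}\times\mathcal S\times\mathcal S .
\]
These are $O(F^2)$ entries, in the form of the slab sampling of \cite{source} on a small sub-tensor. Almost surely, $\A(\mathcal S,:)$ and $\B(\mathcal S,:)$ have full column rank, all factor entries are nonzero, and the ratios $\C(k_1,f)/\C(k_2,f)$ are distinct.

The matrix pencil of the two frontal slabs then yields $\A(\mathcal S,:)$ and $\B(\mathcal S,:)$, up to a common permutation and column scalings \cite{leurgans}. The horizontal slab equals $\B(\mathcal S,:)\,{\rm diag}(\A(i_1,:))\,\C(\mathcal S,:)^T$. It yields $\C(\mathcal S,:)$ with the matching permutation and scaling.

\emph{4) Propagation.} Whenever an unknown row occurs in $F$ samples whose other two rows are known, solve for it. For $\A(i,:)$, the coefficient matrix has rows $\B(j,:)*\C(k,:)$ with distinct indices $j$, since $n\geq N$. Its determinant is a nonzero polynomial in the factors: take $\C$ all ones and these rows of $\B$ equal to the identity. Almost surely, all of the finitely many determinants of this kind are nonzero, in all three modes.

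If any row remained unknown, one of smallest priority would be solvable by step 2). So the process recovers all rows, without needing to compute $g$. It solves at most $3N$ systems of size $F$, which takes $O(NF^3)$ operations. \hfill$\blacksquare$

\end{document}
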